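# Best-Case Remote Estimation under Energy Harvesting Constraints: An Iterated-Exponential Law in the Battery Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy harvesting sensor sends $N$ samples of a Gaussian signal with $s$ equally strong degrees of freedom to a fusion center by amplify-and-forward. Its battery holds $Q$ maximal energy packets, and a sample may wait fewer than $Q$ time steps. We ask how closely the mean-square error can approach the deterministic-energy benchmark when the online policy, the signal subspace and the signal length are chosen as well as possible for a given ratio $N/s$. Suppose that the packets are bounded and i.i.d. with peak-to-mean ratio $r_E$, and that small packets are not too rare, as for Bernoulli and uniform arrivals. For integer $N/s\ge r_E+6$ and large $Q\ge 34(N/s)^2$, the smallest excess error is the reciprocal of an iterated exponential of $Q$, and the number of exponentials is $N/s-r_E$ up to an absolute additive constant. The lower bound covers every subspace and every online policy. The construction uses specially designed non-stationary signals. For circularly wide-sense stationary signals and fixed $N/s$, the excess is at least of order $Q^{-2}$, even offline.

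## I. Introduction

A sensor that lives on harvested energy has two protections against fluctuations in its supply. The battery moves energy from one time to another. The correlation of the signal allows a poorly transmitted sample to be made up for by other samples. A designer would like to know what the two can achieve together.

Özçelikkale, McKelvey and Viberg [1] introduced a model in which this question can be posed precisely. They gave error guarantees for a block transmission scheme and compared them with the error attainable from a deterministic energy supply. In this work we determine, up to a bounded number of exponentials, how far the gap to that benchmark can be reduced.

### A. Prior Work

The guarantees in [1] come from the matrix Bernstein inequality. They involve the buffer size $Q$, the number $s$ of degrees of freedom, and statistics of the energy packets, including the peak-to-mean ratio $r_E$. The only lower bound given there is the benchmark itself. Power allocation for correlated sources with known arrivals is studied in [2], [3]. Near-optimal online policies for independent samples are given in [4].

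Large-battery asymptotics have mainly been studied for objectives that add up over time. Srivastava and Koksal [5] approach the optimum of a concave utility at rate $(\log Q/Q)^2$. Scaling laws for distortion with source and channel coding appear in [6]. These results are related to the inverse-square power–delay law of Berry and Gallager [7]. For the model of [1], we know of no earlier positive lower bound valid for all subspaces and online policies, and of no faster-than-polynomial convergence.

Several of our tools come from elsewhere. Lemma 7.1 is a form of the online matching theorem of Feldman, Friedman and Pippenger [8]. The two-choice graphs to which we apply it resemble those of cuckoo hashing [9]. Repeated exponential thinning of unserved requests is familiar from parallel load balancing [10]. The telescoping determinant in Section VI is a standard device, used for instance in online row sampling [11].

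### B. Contributions

We consider all amplify-and-forward policies with the battery and delay limits of [1]. Let $L=N/s$ be an integer, let $r=\lceil r_E\rceil$, and let $\exp_k$ be the $k$-fold iterated exponential. The excess error below is normalized by the signal power.

- If small packets are not too rare, $L\ge r$, and $Q\ge L$ is large, then every signal and online policy have excess error at least $1/\exp_{L-r+5}(Q)$.
- If $L\ge r+6$ and $Q\ge34L^2$ is large, then some signal and online policy have excess error at most $1/\exp_{L-r-6}(Q)$.
- For fixed $L$, every circularly wide-sense stationary (c.w.s.s.) signal in the model has excess error $\Omega(Q^{-2})$ under every policy, online or offline.

For comparison, block transmission has excess error $\Omega(Q^{-1})$ on the signals we construct. These signals are very long, the required $Q$ is large, and we make no claim of computational efficiency.

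Section II sets up the model. Section III states the first two results and Section IV the third. Section V concludes, and the proofs follow in Sections VI–VIII.

*Notation:* $A^\dagger$ is the conjugate transpose, $\|A\|_1$ the trace norm, and $\succeq$ the positive semi-definite order. We write $y^+=\max\{y,0\}$ and $[n]=\{1,\dots,n\}$. Logarithms are natural, $\exp_0(y)=y$ and $\exp_{k+1}(y)=\exp(\exp_k(y))$.

## II. System Model

### A. Signal Model

As in [1], the signal is $\mathbf x\sim\mathcal{CN}(0,\frac{P_x}{s}U_sU_s^\dagger)$, where $U_s\in\mathbb C^{N\times s}$ and $U_s^\dagger U_s=I$. Throughout, $L=N/s$ is an integer. Let $u_t$ be the $t$-th column of $U_s^\dagger$, so that $x_t$ has variance $\frac{P_x}{s}\|u_t\|^2$. Put $v_t=u_t/\|u_t\|$, or let $v_t$ be any unit vector if $u_t=0$.

### B. Sensing and Communications to the Fusion Center

Let $Q$ be a positive integer. The sample $x_t$ is sent at some time between $t$ and $\min\{t+Q-1,N\}$. It is received as $\sqrt{p_t}\,x_t+w_t$, with independent noise $w_t\sim\mathcal{CN}(0,\sigma^2)$, $\sigma^2>0$. The choice $p_t=0$ drops the sample. Following [1], the energy charged is $J_t=p_t\,\mathbb E|x_t|^2$.

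### C. Energy Constraints at the Sensor

The packets $E_t\ge0$ are i.i.d. and bounded, with mean $\mu$ and variance $\varrho>0$. We choose the unit of energy so that the top of their support is $1$. Put

$$r_E=1/\mu,\qquad r=\lceil r_E\rceil\ge2,\qquad M=L\mu .$$

Thus $M$ is the mean harvest per degree of freedom, and $M\ge 1$ when $L\ge r$.

The battery starts empty. At time $t$ the packet $E_t$ arrives, a part $O_t\in[0,E_t]$ of it is lost, and the transmissions made at that time are paid for. The remaining content must lie in $[0,Q]$.

A policy is *online* if its decisions at time $t$ depend only on $E_1,\dots,E_t$ and an independent random seed. It is *offline* if they may depend on all packets. Packets and decisions are independent of the signal values and the noise. The block and equidistant schemes of [1] are both online policies.

Let $c_t=\sum_{l\le t}(E_l-O_l-J_l)$. This is the battery content after time $t$, minus the energy spent later on $x_1,\dots,x_t$. That energy comes from the content and the next $Q-1$ packets. Hence

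$$-(Q-1)\le c_t\le Q. \tag{1}$$

Consequently, for every time interval $\mathcal I$ and every $t$,

$$\Big|\sum_{l\in \mathcal I}(E_l-O_l-J_l)\Big|\le 2Q-1,\qquad J_t\le 2Q. \tag{2}$$

### D. Estimation at the Fusion Center

The fusion center knows the factors $p_t$. Its minimum mean-square error [1, (6)] is

$$\varepsilon=\frac{P_x}{s}\operatorname{tr}\big[(I+A/\sigma^2)^{-1}\big],\qquad A=\sum_{t=1}^NJ_tv_tv_t^\dagger. \tag{3}$$

The deterministic benchmark [1, (23)] is $\varepsilon_d=P_x/(1+M/\sigma^2)$. We study the *excess error*

$$\Delta=(\mathbb E[\varepsilon]-\varepsilon_d)/P_x .$$

Put $X=A-MI$ and $B=\sigma^2I+A$, and define

$$\mathcal V=\mathbb E\operatorname{tr}[XB^{-1}X],\qquad \mathcal W=-\mathbb E\operatorname{tr}X,\qquad \delta=\frac1s\mathbb E\|X\|_1 .$$

**Lemma 2.1:** *Every policy satisfies $\mathbb E\sum_tO_t\le\mathcal W\le s\delta$ and*

$$\Delta=\frac{\sigma^2(\mathcal V+\mathcal W)}{s(\sigma^2+M)^2}\ \ge\ \frac{\sigma^2\delta^2}{(\sigma^2+M)^3}. \tag{4}$$

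**Proof:** The quantity $\mathcal W=\mathbb E\sum_t(E_t-J_t)$ is the mean unspent energy, and $|\operatorname{tr}X|\le\|X\|_1$. This gives the first claim. For the equality in (4), apply

$$\frac{\sigma^2}{\sigma^2+y}-\frac{\sigma^2}{\sigma^2+M}=\frac{\sigma^2}{(\sigma^2+M)^2}\Big[\frac{(y-M)^2}{\sigma^2+y}-(y-M)\Big]$$

to the eigenvalues of $A$. Finally, Cauchy–Schwarz gives $(s\delta)^2\le\mathcal V\,\mathbb E\operatorname{tr}B\le\mathcal V s(\sigma^2+M)$. ∎

## III. Performance Bounds

The lower bound needs small packets to be possible. We assume that, for some $\kappa>0$,

$$\mathbb P(E_t\le y)\ge e^{-\kappa/y},\qquad 0<y\le1. \tag{5}$$

The Bernoulli and uniform arrivals considered in [1] both satisfy (5).

**Theorem 3.1:** *Assume (5). There is a constant $Q_0$, depending only on the packet distribution and $\sigma^2$, with the following property. If $L\ge r$ and $Q\ge\max\{L,Q_0\}$, then for every $s$, every $U_s$ and every online policy,*

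$$\Delta\ge\frac1{\exp_{L-r+5}(Q)} .$$

**Proof:** See Section VI.

**Theorem 3.2:** *There is a constant $Q_1$, depending only on $r$, with the following property. Let $L\ge r+6$ and $Q\ge\max\{34L^2,Q_1\}$. For an infinite sequence of lengths $N$, there are a signal with $\|u_t\|^2=s/N$ for all $t$, and an online policy that never delays a sample, such that*

$$\Delta\le\frac1{\exp_{L-r-6}(Q)} .$$

*Along this sequence, $\varepsilon\le\varepsilon_d+P_x/\exp_{L-r-6}(Q)$ with probability tending to one.*

**Proof:** See Section VII.

Let $\Delta^*(L,Q)$ be the infimum of $\Delta$ over all $s$, all $U_s\in\mathbb C^{Ls\times s}$ and all online policies. Under the hypotheses of both theorems,

$$\frac1{\exp_{L-r+5}(Q)}\ \le\ \Delta^*(L,Q)\ \le\ \frac1{\exp_{L-r-6}(Q)}. \tag{6}$$

The height $L-r$ has a simple interpretation. Each degree of freedom offers $L$ opportunities for transmission on average. About $r_E$ of them are needed to absorb long runs of large packets without waste. Each further opportunity buys one exponential: if only a fraction $\beta$ of the signal still needs energy, the sensor can save for a time $\beta^{-\Theta(1)}$ before each attempt, and the attempt fails with probability $\exp(-\beta^{-\Theta(1)})$. Theorem 3.1 shows that no correlation structure does essentially better.

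*Comparison with block transmission:* Suppose that $\|u_t\|^2=s/N$ for all $t$ and that $Q$ divides $N$. Under the block scheme of [1], $J_t$ is the average of the $Q$ packets in its block. Therefore $A\preceq LI$ and

$$\mathbb E\operatorname{tr}X^2=\frac{\varrho}{Q}\sum_{\text{blocks}}\ \sum_{t,l\in\text{block}}|v_t^\dagger v_l|^2\ge\frac{\varrho N}{Q}.$$

By (4), this scheme has $\Delta\ge\sigma^2L\varrho/[(\sigma^2+M)^2(\sigma^2+L)Q]$. This applies in particular to the signals of Theorem 3.2.

**Remark 3.1:** Theorem 3.1 also limits high-probability guarantees of the kind given in [1]. Since $\varepsilon\le P_x$, a guarantee $\mathbb P(\varepsilon\le\varepsilon_d+\beta P_x)\ge1-\beta$ implies $\Delta\le2\beta$.

**Remark 3.2:** Assumption (5) cannot simply be dropped. If the packets are bounded away from zero and $L\ge r+6$, then $\Delta^*(L,Q)=0$ for all sufficiently large $Q$. This is shown at the end of Section VII.

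## IV. Circularly Wide-Sense Stationary Signals

For a c.w.s.s. signal, $U_s$ consists of $s$ columns of the DFT matrix. Then $\|u_t\|^2=s/N$, exactly as in Theorem 3.2, so [1, Thm. 3.1] gives the two families identical guarantees. Their attainable errors are nevertheless very different.

**Theorem 4.1:** *For every choice of $s$ DFT columns, every $Q$, and every online or offline policy,*

$$\Delta\ge\frac{\sigma^2\varrho^2}{2048\,(\sigma^2+M)^2(\sigma^2+2L)\,Q^2}.$$

**Proof:** See Section VIII.

**Remark 4.1:** The exponent $2$ is the right one. When $\|u_t\|^2=s/N$, each eigenvalue of $A$ is a convex combination of the numbers $LJ_t$, and Jensen's inequality gives $\varepsilon/P_x\le\frac1N\sum_t(1+LJ_t/\sigma^2)^{-1}$. For a concave, non-decreasing, analytic utility of $J_t$, the policy of [5, Thm. 1] comes within $O((\log Q/Q)^2)$ of the utility at $\mu$ in long-run average. Hence $\Delta=O((\log Q/Q)^2)$ is attainable for fixed $L$ as $N\to\infty$.

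## V. Conclusions

In the regime of (6), the number of samples per degree of freedom, less the peak-to-mean ratio of the packets, sets the height of the tower that governs the best possible excess error. Our upper and lower heights differ by $11$, and the exact height remains open. Stationary signals cannot benefit from this effect, whatever their spectral support.

## VI. Proof of Thm. 3.1

Let $q_1=\mathbb P(E_t\ge1-\mu/4)>0$ and

$$Q_0=\max\{100,\ 16/\mu,\ 4\kappa,\ \log(1/q_1),\ \sigma^2,\ \sigma^{-2}\}.$$

Put $m=L-r+3$, so that $3\le m\le2L$. Define the scales $a_0=Q$ and $a_{i+1}=\exp(a_i^{16})$. We will show that

$$\delta>1/a_{m+1}. \tag{7}$$

This suffices. Since $Q^{17}\le e^Q$ and $a_{i+1}^{17}\le\exp(a_i^{17})$, we have $a_{m+1}^{17}\le\exp_{m+2}(Q)$. Also $\sigma^2/(\sigma^2+M)^3\ge Q^{-5}$. So (4) and (7) give $\Delta\ge a_{m+1}^{-7}\ge1/\exp_{m+2}(Q)$.

Suppose from now on that $\delta\le1/a_{m+1}$, and write $\bar J_t=\mathbb E J_t$.

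We first rule out short signals. If $N\le2a_m^5$, then by (5) all packets are at most $\mu/2$ with probability at least $e^{-2\kappa N/\mu}\ge\exp(-a_m^7)$. On that event $\|X\|_1\ge sM/2\ge s/2$. Then $\delta\ge\frac12\exp(-a_m^7)>1/a_{m+1}$, a contradiction.

So $N>2a_m^5$. Cutting $[N]$ into intervals of length $T\le2a_m^5$, the last possibly shorter, therefore gives at most $2N/T$ intervals.

### A. Samples Needed to Absorb Large Packets

Let $\mathcal H=\{t:\bar J_t\ge1/a_1\}$. We claim that

$$|\mathcal H|\ge(r-2)s. \tag{8}$$

The Gram matrix of the vectors $\sqrt{J_t}\,v_t$ has diagonal entries $J_t$ and the same nonzero eigenvalues as $A$. By convexity of $y\mapsto(y-M)^+$, it follows that $\sum_t(J_t-M)^+\le\|X\|_1$. Hence the nonnegative variables

$$\xi_t=O_t+(J_t-M)^++J_t\mathbf 1\{t\notin\mathcal H\}$$

satisfy $\sum_t\mathbb E\xi_t\le2s\delta+N/a_1\le3N/a_1$, by Lemma 2.1.

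Cut $[N]$ into intervals of length $Q^2$. In any one interval $\mathcal I$, all packets are at least $1-\mu/4$ with probability at least $e^{-Q^3}$. On that event, (2) gives

$$(1-\mu/4)|\mathcal I|-2Q-M|\mathcal I\cap\mathcal H|\le\sum_{t\in \mathcal I}\xi_t .$$

The left side is deterministic, so it is at most $e^{Q^3}\sum_{t\in \mathcal I}\mathbb E\xi_t$. Summing over the intervals,

$$(1-\mu/4)N-4N/Q-M|\mathcal H|\le3Ne^{Q^3-Q^{16}}\le N/Q .$$

Since $Q\ge16/\mu$, we obtain $M|\mathcal H|\ge(1-\mu)N$. That is, $|\mathcal H|\ge(r_E-1)s$, which implies (8).

### B. Choice of a Scale

The $m$ sets $\mathcal C_i=\{t:1/a_{i+1}\le\bar J_t<1/a_i\}$, $1\le i\le m$, are disjoint from each other and from $\mathcal H$. By (8), they contain at most $(m-1)s$ indices in total. Fix $i$ with

$$|\mathcal C_i|\le\Big(1-\frac1m\Big)s\le\Big(1-\frac1{2L}\Big)s, \tag{9}$$

and put $a=a_i$. Note that $L\le Q\le a$.

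Call $t$ *active* if $\bar J_t\ge e^{-a^{16}}$. Let $A'=\sum_{t\text{ active}}J_tv_tv_t^\dagger$ and $X'=A'-MI$. Then

$$\mathbb E\|X'\|_1\le s\delta+Ne^{-a^{16}}\le2Ne^{-a^{16}}. \tag{10}$$

### C. Directions That Later Samples Cannot Reach

Set

$$T=\lceil a^5\rceil,\qquad\Lambda=e^{a^{12}},\qquad\lambda=e^{-a^{15}} .$$

Cut $[N]$ into consecutive intervals $\mathcal I_1,\dots,\mathcal I_n$ of length $T$. Let $V_k$ have as its columns the vectors $v_t$ with $t\in \mathcal I_k$ active. Define the deterministic matrices

$$R_k=\lambda I+\sum_{l>k}V_lV_l^\dagger\quad(0\le k\le n),\qquad K_k=V_k^\dagger R_k^{-1}V_k\quad(1\le k\le n).$$

Let $\Pi_k$ be the spectral projection of $K_k$ for the eigenvalues at least $\Lambda$, and let $D=\sum_k\operatorname{rank}\Pi_k$. Intervals without active indices contribute zero throughout.

Since $\det R_{k-1}=\det R_k\det(I+K_k)$,

$$\log\det(R_0/\lambda)=\sum_k\log\det(I+K_k). \tag{11}$$

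The matrices $K_k$ have at most $N\le as$ eigenvalues in total, each at most $T/\lambda$. So the right side of (11) is at most $D(a^{15}+a)+2a^{13}s$.

For the left side, (2) gives $R_0\succeq\lambda I+\mathbb EA'/(2Q)$. By (10), at most $4Ne^{-a^{16}}/M\le s/a^2$ eigenvalues of $\mathbb EA'$ lie below $M/2$. Each of the others contributes at least $\log(M/(4Q\lambda))\ge a^{15}-a$, and no contribution is negative. So the left side is at least $(1-a^{-2})(a^{15}-a)s$. Comparing the two sides,

$$D\ge(1-4a^{-2})s\ge\Big(1-\frac1{4L}\Big)s. \tag{12}$$

For active $t\in \mathcal I_k$, let $\pi_t\in[0,1]$ be the corresponding diagonal entry of $\Pi_k$, and put

$$S_k=\sum_{t\in \mathcal I_k\text{ active}}\pi_tJ_t .$$

The $\pi_t$ sum to $D$, and every active $t\notin\mathcal C_i$ has $\bar J_t\ge1/a$. By (9) and (12),

$$\sum_k\mathbb ES_k\ge\frac{D-|\mathcal C_i|}{a}\ge\frac{s}{4La}\ge\frac s{4a^2}. \tag{13}$$

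### D. The Energy Spent in These Directions Is Predictable

Let $\phi(y)=y^{-2}$ for $y\ge\Lambda$ and $\phi(y)=0$ otherwise. Define

$$Z_k=R_k^{-1}V_k\,\phi(K_k)\,V_k^\dagger R_k^{-1}\succeq0 .$$

Then

$$V_k^\dagger Z_kV_k=\Pi_k,\qquad\operatorname{tr}[Z_kR_k]\le\frac{\operatorname{rank}\Pi_k}{\Lambda},\qquad\sum_kZ_k\preceq\frac1\lambda I. \tag{14}$$

The first two relations follow by substitution. For the third, $\phi(y)\le1/(1+y)$ and the Woodbury identity give $Z_k\preceq R_k^{-1}-R_{k-1}^{-1}$, and the sum telescopes.

Splitting $A'$ into the terms before, in and after $\mathcal I_k$ gives $\operatorname{tr}[Z_kX']=S_k-Y_k+F_k$, where

$$Y_k=M\operatorname{tr}Z_k-\sum_{\substack{t\le(k-1)T\\ t\text{ active}}}J_t\,v_t^\dagger Z_kv_t,\qquad F_k=\sum_{\substack{t>kT\\ t\text{ active}}}J_t\,v_t^\dagger Z_kv_t .$$

By (2), $0\le F_k\le2Q\operatorname{tr}[Z_kR_k]$. By (14), $\sum_k|\operatorname{tr}[Z_kX']|\le\sum_k\operatorname{tr}[Z_k|X'|]\le\|X'\|_1/\lambda$. Using (10) and (14), we conclude that

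$$\sum_k\mathbb E|S_k-Y_k|\le2Ne^{a^{15}-a^{16}}+2QNe^{-a^{12}}\le4aNe^{-a^{12}}. \tag{15}$$

### E. Runs of Small Packets

Because the policy is online, $Y_k$ is determined by the seed and the packets up to time $t_k=(k-1)T+Q-1$. Consider the event that $E_t\le1/T$ for all $t\in \mathcal I_k$ with $t>t_k$. It is independent of $Y_k$. By (5), its probability is at least $e^{-\kappa T^2}\ge q:=e^{-a^{11}}$.

On this event the harvest in $\mathcal I_k$ is at most $Q$, so $S_k\le3Q$ by (2). Hence $\mathbb E|S_k-Y_k|\ge q\,\mathbb E(Y_k-3Q)^+$, and

$$\mathbb ES_k\le3Q+\mathbb E(Y_k-3Q)^++\mathbb E|S_k-Y_k|\le3Q+\frac2q\,\mathbb E|S_k-Y_k| .$$

Summing over $k$ and using (15),

$$\sum_k\mathbb ES_k\le\frac{6QN}T+8aNe^{a^{11}-a^{12}}\le\frac{7N}{a^4}\le\frac{7s}{a^3}.$$

Since $a\ge100$, this contradicts (13). Hence (7) holds. ∎

## VII. Proof of Thm. 3.2

The signal will consist of $s$ independent components, each repeated $L$ times. Call $M$ units of energy a *token*. The policy aims to spend exactly one token on every component without losing any energy.

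### A. Online Matching

In a bipartite graph of requests and servers, let $\Gamma(S)$ denote the set of neighbors of a set $S$ of requests. We include the proof of the following lemma for completeness.

**Lemma 7.1** (after [8]): *Let $\ell,k\ge1$, and suppose that $|\Gamma(S)|\ge(1+1/\ell)|S|$ whenever $|S|\le2\ell k$. Then there is a rule that matches any sequence of at most $k$ distinct requests to distinct neighbors, each request being matched on arrival.*

**Proof:** Let $\mathcal O$ be the set of occupied servers. For a set $S$ of requests not yet matched, put $f(S)=|\Gamma(S)\setminus\mathcal O|-|S|$. This function is submodular. We maintain $f(S)\ge0$ for all $|S|\le2\ell k$, which holds initially. Call such a set *tight* if $f(S)=0$.

When a request $z$ arrives, $|\mathcal O|\le k-1$. Since $f(S)\ge|S|/\ell-|\mathcal O|$, tight sets have at most $\ell(k-1)$ elements. The union of two tight sets thus has at most $2\ell k$ elements, and it is tight by submodularity. So the union $S^*$ of all tight sets not containing $z$ is tight.

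As $f(S^*\cup\{z\})\ge0$, the request $z$ has a neighbor outside $\mathcal O\cup\Gamma(S^*)$. Match it there. For sets not containing $z$, this leaves $f$ unchanged if the set is tight, and lowers $f$ by at most one otherwise. ∎

### B. Parameters

Put $h=L-r-5\ge1$ and

$$\theta=\frac1{\lceil24r(r+1)^2e^{r+2}\rceil},\quad b=\Big\lfloor\frac Q{4L}\Big\rfloor,\quad T_1=\Big\lfloor\frac{b^{1/6}}5\Big\rfloor,\quad T_{j+1}=\lfloor e^{T_j/24}\rfloor,\quad G=T_{h+1}.$$

Since $Q\ge34L^2$, we have $b\ge\sqrt Q$. We may therefore choose $Q_1$, depending only on $r$, so that $T_1\ge\max\{64/\theta,\,50\log Q\}$. Then $T_1\ge512$ and $T_{j+1}\ge50e^{T_j/50}\ge2T_j$. Hence

$$\theta2^{-j}T_j\ge32,\qquad G\ge\exp_h(T_1/50)\ge\exp_{L-r-6}(Q). \tag{16}$$

Let $n$ tend to infinity through the common multiples of $b$, $1/\theta$ and $T_1,\dots,T_h$. All other parameters stay fixed. Put $k_j=n/(32T_j^3)$. These numbers satisfy

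$$k_1\ge\frac{3n}{\sqrt b},\qquad k_{j+1}\ge\frac{16n}{T_j}e^{-T_j/8},\qquad k_1+\sum_{j=1}^hk_j+Gk_{h+1}\le\frac n{T_1}\le\theta n. \tag{17}$$

### C. The Signal

Take $s=Gn$ independent $\mathcal{CN}(0,P_x/N)$ components, where $N=Ls$. Arrange them in $G$ *generations* of $n$ components. Divide time into $G$ *epochs* of $n$ *frames*, each frame having $L$ time steps. The $L$ positions within a frame are called *lanes*. During epoch $\tau$:

- each of $r+3$ *advance lanes* shows generation $\tau+1$;
- one *main lane* shows generation $\tau$;
- *repair lane* $j$ shows generation $\tau-j$, for $1\le j\le h+1$.

A lane shows one component per frame, in an order given by a permutation of $[n]$. The sample $x_t$ is the component shown at time $t$.

Generation labels are read modulo $G$, so every component appears exactly $L$ times. Thus $U_s$ is $L^{-1/2}$ times the incidence matrix of times and components, and $\|u_t\|^2=s/N$. The matrix $A$ in (3) is diagonal and records the energy spent on each component.

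It remains to choose the orders. For now, the main-lane orders of the $G$ epochs are independent uniform permutations, independent of the packets. The other orders are deterministic and the same in every epoch.

*Advance lanes.* We choose these orders so that any $m\le8r\theta n$ frames of an epoch show at least $(r+1)m$ distinct components in the advance lanes. For independent uniform orders, the probability of failure at size $m$ is at most

$$\binom nm\binom n{(r+1)m}\Big(\frac{(r+1)m}n\Big)^{(r+3)m}\le\Big(e^{r+2}(r+1)^2\frac mn\Big)^m\le3^{-m}.$$

These bounds sum to less than one, so suitable orders exist.

Give each frame $r$ possible *advance requests*, each adjacent to the components in that frame's advance lanes. A set $S$ of requests involves between $|S|/r$ and $|S|$ frames. So Lemma 7.1 applies with $\ell=r$ and quota $k=4\theta n$.

*Repair lanes.* For each *level* $j\in[h]$, divide time into *$j$-periods* of $T_j$ frames. A *window* of level $j$ is the part of repair lane $j$, or of repair lane $j+1$, that lies in one $j$-period. Each generation occupies $2n/T_j$ windows of level $j$, and each component lies in two of them.

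Fix the order of repair lane $1$. Given the order of lane $j$, choose that of lane $j+1$ so that any $m\le2k_j$ components of a generation meet at least $m/2$ windows of level $j$. If this fails, some $w\le k_j$ windows contain both positions of at least $2w$ components. For a uniform order, the probability of this is at most

$$\binom{2n/T_j}w\binom{wT_j}{2w}\Big(\frac{wT_j}n\Big)^{2w}\le\Big(\frac{e^3T_j^3w}{2n}\Big)^w\le3^{-w}.$$

So a suitable order exists.

Regard each component as a possible *level-$j$ request*, and each window of level $j$ as four servers. Lemma 7.1 applies with $\ell=1$ and quota $k=k_j$.

### D. The Policy

Every transmission spends one token on the current sample, whose component is then *served*. At the start, $2\theta n$ fixed components of generation $1$ are declared served without being sent.

The policy treats generation labels as integers. It ignores labels below $1$, and treats generation $G+1$ as new. Tokens spent on the latter go to generation $1$ and can only lower the error.

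The battery is divided into $h$ *reserves* and a *pool*. Reserve $j$ is offered the fraction $\theta2^{-j}$ of every packet and holds at most $16$ tokens. All other energy, including whatever does not fit in a reserve, goes to the pool.

*Use of the pool.* Divide time into *blocks* of $b$ frames. At the start of each block, all whole tokens are withdrawn from the pool, to be spent during that block. The pool held fewer than $1+br_E$ tokens, so at most $rb$ are withdrawn.

These tokens go first to the unserved components that the main lane shows in the block. For each token left over, the policy issues a different one of the block's $rb$ advance requests. The request is matched by Lemma 7.1, and the token is spent on the matched component in the frame of that request.

*Use of the reserves.* A component that passes the main lane unserved becomes a level-$1$ request. For $j\le h$, a level-$j$ request is matched at once to one of its two windows by Lemma 7.1. When the component appears in that window, it is sent if reserve $j$ holds a token. Otherwise it immediately becomes a level-$(j+1)$ request. Requests of level $h+1$ are abandoned.

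A level-$j$ request is created no later than its component's appearance in repair lane $j$. So both of its options are still open, possibly at the current time step.

Each generation uses its own copy of each matching rule. If a quota would be exceeded, the policy stops transmitting for good. The policy is online and delays no sample. Until it stops, the stored energy is at most

$$(16h+1)M+2bL\le17L^2+Q/2\le Q,$$

so no energy is lost.

### E. A Likely Event

Let $o_\tau$ be the number of components of generation $\tau$ served before epoch $\tau$. For a block of epoch $\tau$, let $d$ be the number of its main-lane components that are not among these, and put $\bar d=b(1-o_\tau/n)$. Let $H$ be the harvest of the preceding block in tokens, with $H=0$ for the very first block.

Call a $j$-period *dry* if it is the very first one, or if fewer than $T_j/2$ tokens were harvested in the preceding $j$-period. Let $\mathcal E$ be the event that, for every epoch $\tau$:

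1. the harvest of epochs $1,\dots,\tau$ is within $\theta n/2$ of $\tau n$ tokens;
2. for each $j\le h$, at most $2e^{-T_j/8}n/T_j$ of the epoch's $j$-periods are dry;
3. the sum of $|H-b|+|d-\bar d|$ over the epoch's blocks is at most $2n/\sqrt b$.

We claim that $\mathbb P(\mathcal E)\to1$. The number of conditions does not depend on $n$, so it suffices to treat them one at a time.

Condition 1 follows from the law of large numbers. So does condition 2, since by the Chernoff bound each $j$-period after the first is dry with probability at most $e^{-MT_j/8}\le e^{-T_j/8}$, independently of the others.

For condition 3, the variables $H$ after the first are i.i.d., with mean $b$ and variance $bL\varrho/M^2\le b$, because $\varrho\le\mu$. Hence $\sum|H-b|\le\frac54n/\sqrt b$ with probability tending to one.

The set of components served before epoch $\tau$ is independent of that epoch's main-lane order. Given this set, each $d$ is hypergeometric with mean $\bar d$ and variance at most $b/4$. So $\sum|d-\bar d|$ has conditional mean at most $\frac12n/\sqrt b$. Exchanging two positions in the order changes this sum by at most $2$. The martingale that reveals the order one position at a time therefore has increments at most $2$ in absolute value, and the conditional variance is at most $4n$. By Chebyshev's inequality, $\sum|d-\bar d|\le\frac34n/\sqrt b$ with probability tending to one. This proves the claim.

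### F. Performance on the Likely Event

We show by induction that, on $\mathcal E$ and for $n\ge2Q/\theta$, the policy never stops and

$$\theta n\le o_\tau\le4\theta n. \tag{18}$$

We have $o_1=2\theta n$. Suppose the policy reaches epoch $\tau$ with (18) in force. During this epoch, the pool, the main lane and the reserves are unaffected by how the advance requests are matched. We may therefore run the epoch by simply deducting one token per advance request, and check the advance quota at the end.

*Level 1.* At least $(1-\theta)H-1$ tokens are withdrawn for a block, and $\bar d\le(1-\theta)b$ by (18). So the block creates at most $|d-\bar d|+|H-b|+1$ level-$1$ requests. By condition 3 and (17), generation $\tau$ creates at most $3n/\sqrt b\le k_1$ of them.

*Higher levels.* Reserve $j$ is asked for at most $8$ tokens in a $j$-period, four for each of two windows. If a period is not dry, then by (16) the reserve was offered at least $16$ tokens in the preceding period. Whether or not it reached its cap, it starts the present period with at least $8$ tokens.

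Thus level-$j$ requests fail only in dry periods, and at most four fail per window. The level-$j$ windows of a generation lie in two epochs. By condition 2 and (17), a generation creates at most $16e^{-T_j/8}n/T_j\le k_{j+1}$ requests of level $j+1$. So no repair quota is exceeded.

*Advance requests.* Let $u$ be the number of unserved components in generations $1,\dots,\tau$ at the end of the epoch. Generation $\tau$ contributes at most $k_1$. For $i\ge1$, generation $\tau-i$ has passed repair lanes $1,\dots,\min\{i,h+1\}$. Each of its unserved components has therefore reached level $\min\{i,h+1\}$, and there are at most $k_{\min\{i,h+1\}}$ of them. By (17), $0\le u\le\theta n$.

Exactly $\tau n-2\theta n-u$ tokens have been spent on generations $1,\dots,\tau$, and no energy has been lost. So the number of advance requests in epoch $\tau$ is

$$2\theta n+u+(\text{tokens harvested}-\tau n)-(\text{tokens stored}).$$

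At most $Q\le\theta n/2$ tokens are stored. By condition 1, this number lies between $\theta n$ and $4\theta n$. The advance quota is therefore respected, and the number equals $o_{\tau+1}$. This completes the induction.

After epoch $G$, at most $2\theta n+u\le n/2$ components have never been sent. Every other diagonal entry of $A$ is at least $M$. By (3),

$$\varepsilon\le\varepsilon_d+\frac{P_x}{2G}\qquad\text{on }\mathcal E .$$

For each $n$, fix main-lane orders for which the conditional probability of $\mathcal E^c$ is at most its average. This fixes the signal and the policy, and $\mathbb P(\mathcal E^c)$ still tends to zero. Since $\varepsilon\le P_x$ always, we get $\Delta\le1/(2G)+\mathbb P(\mathcal E^c)\le1/G$ for large $n$. Both assertions now follow from (16). ∎

*Proof of Remark 3.2:* Suppose that $E_t\ge E_{\min}>0$, and take $Q$ so large that also $\theta T_1E_{\min}\ge32\mu$. Then reserve $1$ is offered at least $16$ tokens in every $1$-period. It is not called on in the very first period, so no level-$1$ request ever fails. Hence $u\le2k_1\le\theta n$ for any number $G$ of generations. The argument above then gives $\Delta\le1/G$ with $G$ arbitrarily large. ∎

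## VIII. Proof of Thm. 4.1

Up to a shift of the time origin, $v_t=s^{-1/2}(e^{-\mathrm i\omega t})_{\omega\in\Omega}$, where $\Omega$ is a set of $s$ multiples of $2\pi/N$ modulo $2\pi$. We have $\sum_tv_tv_t^\dagger=LI$. Below, $|\nu|$ denotes the distance from $\nu$ to $0$ on the circle.

Add the final battery content to $O_N$. Then $c_0=c_N=0$ and $\mathcal W=\mathbb E\sum_tO_t$, with $O_t\le1$ for $t<N$ and $O_N\le N$. Summation by parts and (1) give, for every real sequence $\varphi$,

$$\Big|\sum_t(E_t-O_t-J_t)\varphi_t\Big|\le Q\sum_{t<N}|\varphi_{t+1}-\varphi_t|. \tag{19}$$

Put $\alpha=\varrho/(32LQ^2)$ and define

$$g(\nu)=\frac{|\Omega\cap(\Omega+\nu)|}s\le1,\qquad S=\sum_{|\nu|\le\alpha}g(\nu).$$

Partition the circle into $\lceil2\pi/\alpha\rceil$ arcs of length at most $\alpha$. By Cauchy–Schwarz, at least $s^2/\lceil2\pi/\alpha\rceil$ ordered pairs of elements of $\Omega$ lie in a common arc. Hence

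$$S\ge s\alpha/8. \tag{20}$$

The coefficients $\zeta(\nu)=\frac1N\sum_t(E_t-\mu)e^{-\mathrm i\nu t}$ at distinct DFT frequencies are orthogonal, with $\mathbb E|\zeta(\nu)|^2=\varrho/N$. Define a Hermitian matrix and a real sequence by

$$Z_{\omega\omega'}=\zeta(\omega-\omega')\,\mathbf 1\{|\omega-\omega'|\le\alpha\},\qquad z_t=v_t^\dagger Zv_t=\sum_{|\nu|\le\alpha}g(\nu)\zeta(\nu)e^{\mathrm i\nu t}.$$

Orthogonality gives

$$\mathbb E\sum_t(E_t-\mu)z_t=\varrho S,\qquad\mathbb E\operatorname{tr}Z^2=\frac{\varrho S}L,$$

$$\mathbb Ez_t^2\le\frac{\varrho S}N,\qquad\mathbb E(z_{t+1}-z_t)^2\le\frac{\alpha^2\varrho S}N .$$

Since $\operatorname{tr}[ZX]=\sum_t(J_t-\mu)z_t$, applying (19) with $\varphi=z$ and then Cauchy–Schwarz yields

$$\begin{aligned}\varrho S&\le\mathbb E\operatorname{tr}[ZX]+\mathbb E\sum_tO_tz_t+Q\alpha\sqrt{N\varrho S}\\&\le\sqrt{\mathcal V\,\mathbb E\operatorname{tr}[ZBZ]}+\sqrt{2\mathcal W\varrho S}+Q\alpha\sqrt{N\varrho S}.\end{aligned} \tag{21}$$

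To bound $\operatorname{tr}[ZBZ]$, take $\varphi_t=\|Zv_t\|^2$, so that $\sum_t\varphi_t=L\operatorname{tr}Z^2$. Entry $\omega$ of $Zv_t$ equals $e^{-\mathrm i\omega t}\psi_\omega(t)$, where $\psi_\omega$ contains only DFT frequencies in $[-\alpha,\alpha]$. By Parseval's identity,

$$\sum_t|\psi_\omega(t+1)-\psi_\omega(t)|^2\le\alpha^2\sum_t|\psi_\omega(t)|^2 .$$

Cauchy–Schwarz then gives $\sum_t|\varphi_{t+1}-\varphi_t|\le2\alpha\sum_t\varphi_t$. By (19),

$$\operatorname{tr}[ZAZ]=\sum_tJ_t\varphi_t\le(1+2Q\alpha)\sum_t\varphi_t\le2L\operatorname{tr}Z^2 .$$

Hence $\mathbb E\operatorname{tr}[ZBZ]\le\gamma\varrho S$, where $\gamma=2+\sigma^2/L$. Dividing (21) by $\sqrt{\varrho S}$, we get

$$\sqrt{\varrho S}\le\sqrt{2\gamma(\mathcal V+\mathcal W)}+Q\alpha\sqrt N .$$

By (20), $Q^2\alpha^2N=\varrho s\alpha/32\le\varrho S/4$. Therefore

$$\mathcal V+\mathcal W\ge\frac{\varrho S}{8\gamma}\ge\frac{\varrho^2s}{2048\,(\sigma^2+2L)\,Q^2},$$

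and (4) completes the proof. ∎
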